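\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{prob}{Problem}

\newcommand{\xeq}{x^{\textup{eq}}}
\newcommand{\xrand}{x^{\textup{rand}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Bin}{\operatorname{Bin}}

\title{A short proof of the near-optimality of\\ equispaced unreliable sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the coverage of an interval by $n$ sensors that fail independently with probability $p$. Frasca, Garin, Gerencs\'er and Hendrickx determined the asymptotic cost of the equispaced placement and proved that it is within $\frac{p}{1-p}\frac2n$ of the optimum, whereas a random placement loses a constant factor. We give a short, self-contained proof of these results, with the additive bound halved. The main observation is that the active equispaced sensors are a Poisson process rounded to a grid. Both asymptotic costs then follow from one elementary lemma, and the comparison with the optimum follows from a telescoping sum.
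\end{abstract}

\section{Introduction}

A sensor network covers its environment well if every point is close to a working sensor. On an interval, reliable sensors achieve this best when they are equally spaced. When sensors may fail, it can pay to cluster them, and the optimal placement becomes hard to describe. One would then like to know how much is lost by keeping the equispaced placement.

Cort\'es~\cite{JC:12} studied optimal placements when the number of failures is known in advance. Frasca and Garin~\cite{FG:13} showed that random failures increase the cost of the equispaced placement only by a logarithmic factor. The sharp result is due to Frasca, Garin, Gerencs\'er and Hendrickx~\cite[Theorem~2]{FGGH:15}: if $n$ sensors fail independently with probability $p$, then this cost is $\frac{1}{2\log p^{-1}}\frac{\log n}{n}+O(\frac1n)$, and it exceeds the optimum by at most $\frac{p}{1-p}\frac2n$. They also proved that a random placement has the larger leading constant $\frac1{2(1-p)}$ \cite[Theorem~3]{FGGH:15}.

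The proofs in~\cite{FGGH:15}, which are the only ones we know of, treat these three statements by three different methods. The first statement is deduced from the expansion of the expected longest run in coin tossing, quoted from Gordon, Schilling and Waterman~\cite{GSW:86}. The second is obtained by posing an auxiliary problem on the circle, writing it as a linear program, solving it by symmetry, and returning to the interval through three comparison lemmas. The third combines inclusion-exclusion with Hoeffding's inequality.

In this paper we prove all three statements with a single lemma. Throw a Poisson number of uniform points on $[0,1]$, with mean $n\log p^{-1}$, and move each point to the nearest equispaced sensor. The sensors that receive a point are distributed exactly as the active ones, and the cost changes by at most $\frac1{2n}$. Thus the equispaced and the random placements both reduce to uniform random points, whose cost we estimate by one integral (Lemma~\ref{lem:points}). No result on runs, inclusion-exclusion or concentration inequality is needed. For the comparison with the optimum, we follow one gap while the failure pattern is shifted cyclically. Its lengths form a telescoping sum, so there is no auxiliary optimization problem to solve.

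Several ideas are borrowed. Averaging over rotations is the idea behind \cite[Proposition~1]{FGGH:15}: our telescoping sum is a direct form of that argument, and we treat the ends of the interval much as that paper does. Lemma~\ref{lem:points} rests on an observation of Godr\`eche, Majumdar and Schehr~\cite[Eq.~(4)]{GMS:09}, namely that the expected longest gap grows at a rate equal to the probability that the last gap is the longest. The resulting integral for a Poisson process appears in~\cite[Eq.~(3.21)]{GMS:15}; see also~\cite{CG:23} for the symmetry among Poisson gaps. Finally, our rounding is a relative of the representation of run lengths as integer parts of exponential variables in~\cite{GSW:86}. None of these results is assumed below.

\subsection*{Paper structure}
We fix the notation in \S~\ref{sect:def}. The main theorem is stated and proved in \S~\ref{sect:equi}. The random placement is treated in \S~\ref{sect:random}, and \S~\ref{sect:conclusion} contains some closing comments.

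\section{Problem definition}\label{sect:def}

The coverage cost of a finite set $Y\subset[0,1]$ is
\[
C_0(Y)=\max_{s\in[0,1]}\min_{y\in Y}|s-y|,
\]
with the convention $C_0(\emptyset)=1$ of~\cite{FGGH:15}. If $Y$ consists of the points $y_1\le\dots\le y_m$, then
\begin{equation}\label{eq:sorted}
2C_0(Y)=\max\{\,2y_1,\ y_2-y_1,\ \dots,\ y_m-y_{m-1},\ 2(1-y_m)\,\}.
\end{equation}
A placement is a vector $x\in[0,1]^n$. Each sensor in $[n]=\{1,\dots,n\}$ fails with probability $p$, independently of the others. We write $A\subseteq[n]$ for the random set of active sensors and $x_A=\{x_i:i\in A\}$ for their positions.

\begin{prob}[Independent failures]\label{prob:main}
Given $p\in(0,1)$ and $n\ge1$, minimize the expected cost $C(x)=\E[C_0(x_A)]$ over $x\in[0,1]^n$.
\end{prob}

Relabeling the sensors does not change $C(x)$, so a placement may be taken to be ordered, $x_1\le\dots\le x_n$. The equispaced placement is given by
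\[
\xeq_i=\frac{2i-1}{2n},\qquad i\in[n].
\]
It puts sensor $i$ at the center of the \emph{cell} $(\frac{i-1}n,\frac in]$. All logarithms are natural.

\section{Performance of the equispaced placement}\label{sect:equi}

The following is \cite[Theorem~2]{FGGH:15}, except that the last term in~\eqref{eq:near-opt} is smaller by a factor of two.

\begin{theorem}[Cost of equispaced]\label{thm:main}
Let $p\in(0,1)$ and let $x^*$ be a solution of Problem~\ref{prob:main}. Then
\begin{equation}\label{eq:asymptotic}
C(\xeq)=\frac1{2\log p^{-1}}\frac{\log n}{n}+O\!\left(\frac1n\right)\qquad\text{as } n\to\infty,
\end{equation}
and, for all $n\ge1$,
\begin{equation}\label{eq:near-opt}
C(\xeq)\le C(x^*)+\frac{p}{1-p}\,\frac1n.
\end{equation}
\end{theorem}

In particular, $C(\xeq)/C(x^*)\to1$. We prove~\eqref{eq:asymptotic} in \S~\ref{sect:poisson} and~\eqref{eq:near-opt} in \S~\ref{sect:shift}; the two arguments can be read independently.

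\subsection{Random points and proof of~\eqref{eq:asymptotic}}\label{sect:poisson}

We begin with the cost of a random number of uniform points. Theorem~\ref{thm:main} uses only the Poisson case; the binomial case will serve in \S~\ref{sect:random}.

\begin{lemma}[Cost of random points]\label{lem:points}
Let $M$ be a Poisson or binomial random variable with mean $\mu\ge1$. Given $M$, let $Y$ consist of $M$ independent uniform points of $[0,1]$. Then
\[
\frac{\log\mu}{2\mu}\le\E[C_0(Y)]\le\frac{3+\log\mu}{2\mu}.
\]
\end{lemma}

\begin{proof}
For $t\in(0,1]$, let $M_t$ be the number of points of $Y$ in $[0,t]$. This variable is again Poisson or binomial, with mean $\mu t$, and
\begin{equation}\label{eq:inverse}
\frac1{1+\mu t}\le\E\!\left[\frac1{M_t+1}\right]\le\min\left\{1,\frac1{\mu t}\right\}.
\end{equation}
The lower bound is Jensen's inequality. For the upper bound, sum over $m$ the quantity $\frac{\mu t}{m+1}\Pr(M_t=m)$: it equals $\Pr(M_t=m+1)$ in the Poisson case, and $\frac N{N+1}\Pr(\Bin(N+1,r)=m+1)$ if $M_t$ is $\Bin(N,r)$.

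The $M_t$ points cut $[0,t]$ into $M_t+1$ segments. Given $M_t$, the points are independent and uniform in $[0,t]$, so the vector of segment lengths is uniform among the nonnegative vectors with sum $t$. By symmetry, each segment then has mean length $t/(M_t+1)$ and is the longest with probability $1/(M_t+1)$.

Let $D(t)$ be the length of the longest segment, with $D(0)=0$. As $t$ increases, only the last segment grows, and at each point of $Y$ a new segment starts from length zero. Hence $D$ is continuous and piecewise linear, with slope $1$ while the last segment is the longest and slope $0$ otherwise. Integrating the slope and taking expectations, we find
\[
\E[D(1)]=\int_0^1\E\!\left[\frac1{M_t+1}\right]\mathrm dt .
\]
By~\eqref{eq:inverse}, this integral lies between $\frac{\log\mu}{\mu}$ and $\frac{1+\log\mu}{\mu}$.

Finally, let $V$ and $W$ be the lengths of the first and last segments for $t=1$. Each has mean at most $1/\mu$, again by~\eqref{eq:inverse}. From~\eqref{eq:sorted} we have
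\[
D(1)\le2C_0(Y)\le D(1)+V+W,
\]
which also holds for $Y=\emptyset$, where it reads $1\le2\le3$. Taking expectations completes the proof.
\end{proof}

\begin{proof}[Proof of~\eqref{eq:asymptotic}]
Let $Y$ be as in Lemma~\ref{lem:points}, with $M$ Poisson of mean $\mu=n\log p^{-1}$. Declare a sensor active if its cell contains a point of $Y$. The numbers of points in the $n$ cells are independent Poisson variables of mean $\mu/n$. The sensors therefore fail independently with probability $e^{-\mu/n}=p$, as in Problem~\ref{prob:main}.

Every point of $Y$ is within $\frac1{2n}$ of an active sensor, and every active sensor is within $\frac1{2n}$ of a point of $Y$. Consequently,
\[
|C_0(\xeq_A)-C_0(Y)|\le\frac1{2n},
\]
including when both sets are empty. As soon as $\mu\ge1$, Lemma~\ref{lem:points} gives
\[
\frac{\log\mu}{2\mu}-\frac1{2n}\le C(\xeq)\le\frac{3+\log\mu}{2\mu}+\frac1{2n}.
\]
Substituting $\mu=n\log p^{-1}$ yields~\eqref{eq:asymptotic}.
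\end{proof}

\subsection{Shifted failures and proof of~\eqref{eq:near-opt}}\label{sect:shift}

We now compare $\xeq$ with an arbitrary ordered placement $x$. The idea is that, on average over the cyclic shifts of the failure pattern, a gap between active sensors has the same length under $x$ as under $\xeq$.

\begin{proof}[Proof of~\eqref{eq:near-opt}]
Let $A+j\subseteq[n]$ denote the shift of $A$ by $j$ modulo $n$, and put
\[
S(A)=\sum_{j=1}^n2C_0(x_{A+j}).
\]
Each $A+j$ has the same distribution as $A$, so $\E[S(A)]=2nC(x)$.

Extend $x$ to all integer indices by $x_{i+n}=x_i+1$. Fix a nonempty $A$, and let $a<b$ be consecutive elements of the periodic set $A+n\mathbb Z$. The difference $x_b-x_a$ is either the distance between two consecutive active sensors or the sum $(1-x_{\max A})+x_{\min A}$. In both cases it is at most $2C_0(x_A)$, by~\eqref{eq:sorted}. The same applies to $a+j$, $b+j$ and the set $A+j$. Summing over $j$ and telescoping, we get
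\begin{equation}\label{eq:telescope}
S(A)\ge\sum_{j=1}^n(x_{b+j}-x_{a+j})
=\sum_{i=a+1}^{b}\sum_{j=1}^n(x_{i+j}-x_{i+j-1})=b-a,
\end{equation}
because each inner sum equals $x_{i+n}-x_i=1$.

Let $u=\min A-1$ and $v=n-\max A$ count the failed sensors before the first active one and after the last. By~\eqref{eq:sorted}, $2nC_0(\xeq_A)$ is the largest among $2u+1$, $2v+1$ and the differences of consecutive elements of $A$. These differences are at most $S(A)$ by~\eqref{eq:telescope}. So is $u+v+1$, as we see by taking $a=\max A$ and $b=n+\min A$. Therefore
\begin{equation}\label{eq:pointwise}
2nC_0(\xeq_A)\le S(A)+u+v.
\end{equation}
This remains true for $A=\emptyset$, where $S(A)=2n$ and we set $u=v=n$. Since $\E[u]=\E[v]=\sum_{k=1}^np^k\le\frac p{1-p}$, taking expectations gives
\[
2nC(\xeq)\le2nC(x)+\frac{2p}{1-p}.
\]
The choice $x=x^*$ proves~\eqref{eq:near-opt}, and with it Theorem~\ref{thm:main}.
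\end{proof}

\begin{rem}[Cort\'es model]
Inequality~\eqref{eq:pointwise} gives $C(\xeq)\le C(x^*)+\frac1{2n}\E[u+v]$ whenever the law of $A$ is invariant under cyclic shifts. In the model of~\cite{JC:12}, a uniformly chosen set of $k<n$ sensors fails. The active sensors split the failed ones into $n-k+1$ possibly empty runs with exchangeable lengths, so $\E[u]=\E[v]=\frac k{n-k+1}$. The excess cost of $\xeq$ is thus at most $\frac1n\frac k{n-k+1}$, which improves the bound $\frac2n\frac k{n-k}$ of \cite[Theorem~4(c)]{FGGH:15}.
\end{rem}

\section{Performance of a random placement}\label{sect:random}

Let $\xrand$ have independent entries, uniform in $[0,1]$ and independent of the failures. Its cost, found in \cite[Theorem~3]{FGGH:15}, can be read off from Lemma~\ref{lem:points}.

\begin{theorem}[Cost of random placement]\label{thm:random}
For every $p\in(0,1)$,
\[
\E[C(\xrand)]=\frac1{2(1-p)}\frac{\log n}{n}+O\!\left(\frac1n\right)\qquad\text{as } n\to\infty.
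\]
\end{theorem}

\begin{proof}
The number of active sensors is binomial with mean $n(1-p)$. Given this number, their positions are independent and uniform. Apply Lemma~\ref{lem:points} with $\mu=n(1-p)$.
\end{proof}

Together with Theorem~\ref{thm:main}, this shows that $\E[C(\xrand)]/C(x^*)$ tends to $\frac{\log p^{-1}}{1-p}$, which is larger than $1$.

\section{Conclusion}\label{sect:conclusion}

We have derived the near-optimality of the equispaced placement from a Poisson coupling and a telescoping sum, with explicit bounds at finite $n$. The proof also explains the two leading constants. Placed at random, $n$ unreliable sensors are worth $n(1-p)$ reliable random ones. Equally spaced, they are worth $n\log p^{-1}$, because this is the number of random points needed to hit a fraction $1-p$ of the cells.

The rounding argument applies to a cubic grid in any dimension, with an error of half the diameter of a cell. Lemma~\ref{lem:points} and the telescoping sum rely on the ordering of the line, and an extension of Theorem~\ref{thm:main} to higher dimensions would need substitutes for them.

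\begin{thebibliography}{9}

\bibitem{JC:12}
J.~Cort\'es, ``Deployment of an unreliable robotic sensor network for spatial estimation,'' \emph{Systems \& Control Letters}, vol.~61, no.~1, pp.~41--49, 2012.

\bibitem{FG:13}
P.~Frasca and F.~Garin, ``On optimal coverage with unreliable sensors,'' in \emph{IFAC Workshop on Distributed Estimation and Control in Networked Systems}, 2013. HAL: hal-00877394.

\bibitem{FGGH:15}
P.~Frasca, F.~Garin, B.~Gerencs\'er, and J.~M. Hendrickx, ``Optimal one-dimensional coverage by unreliable sensors,'' arXiv:1404.7711, 2014. Journal version: \emph{SIAM Journal on Control and Optimization}, vol.~53, no.~5, pp.~3120--3140, 2015. Statement numbers refer to the arXiv version.

\bibitem{CG:23}
C.~Godr\`eche, ``Poisson points, resetting, universality and the role of the last item,'' arXiv:2302.06536, 2023.

\bibitem{GMS:09}
C.~Godr\`eche, S.~N. Majumdar, and G.~Schehr, ``The longest excursion of stochastic processes in nonequilibrium systems,'' \emph{Physical Review Letters}, vol.~102, 240602, 2009. arXiv:0903.3414.

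\bibitem{GMS:15}
C.~Godr\`eche, S.~N. Majumdar, and G.~Schehr, ``Statistics of the longest interval in renewal processes,'' \emph{Journal of Statistical Mechanics}, P03014, 2015. arXiv:1412.7381.

\bibitem{GSW:86}
L.~Gordon, M.~F. Schilling, and M.~S. Waterman, ``An extreme value theory for long head runs,'' \emph{Probability Theory and Related Fields}, vol.~72, pp.~279--287, 1986.

\end{thebibliography}

\end{document}
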